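\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hil}{\mathcal{H}}

\title{Linear regression between variables that are never jointly observed:
identification and inference without replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a measurement destroys the experimental unit, the covariate and the response of a linear regression are recorded on different units, which are connected only by the group they belong to. Existing estimators rely on replicates within groups. We show that replicates are not needed. With one measurement of each variable per group, and an arbitrary covariate distribution in each group, a nonzero slope is identified as soon as the group means vary and one tail of the covariate is lighter than Gaussian. The tail condition holds for every nonnegative covariate, and the independent noise may have any distribution. This condition is sharp and, in contrast to the classical errors-in-variables model, some of the exceptions are not Gaussian. For bounded data, the slope has a closed form and the minimax risk with $K$ groups is $\min\{1,e^{\Theta(1/\tau^2)}K^{-1/2}\}$ up to a constant, where $\tau^2$ bounds the variance of the group means from below. With several covariates, identification is generic but can fail. We construct a $\sqrt K$-consistent and asymptotically Gaussian estimator, a consistent bootstrap, and confidence sets that are valid for every $K$.
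\end{abstract}

\section{Introduction}\label{sec:intro}

Many biomarkers can only be measured by sacrificing the animal. A gene expression $X$ and a histological outcome $Y$ are then recorded in two separate cohorts, and all that links the two files is a group label, such as a dose or a time point. \citet{ABC} study the linear regression of $Y$ on $X$ in this setting, with a noise that is independent of the covariates and of the group. They keep the number $K$ of groups fixed and let the number $n$ of animals per cohort in each group tend to infinity. They obtain a moment estimator, an optimal transport estimator and a stratified bootstrap.

Groups can also be numerous and very small. Think of a study in which each litter gives one animal to each cohort, or in which two sister cells undergo two different destructive assays. This raises a simple question: \emph{can the regression be recovered when $n=1$?} The two estimators above then reduce to the least squares regression of one animal's response on another animal's covariate, which is inconsistent, and the stratified bootstrap returns the original sample. No within-group distribution can be estimated, and no within-group variance is available to correct the bias.

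The closest result for small groups is due to \citet{Schur}. They let $K$ grow with a bounded average group size, and they remove the bias by splitting the covariate sample into folds. When the instrument is the group label, this draws on repeated covariate measurements within groups. Their model only requires the noise to have mean zero given the group, and under this assumption alone the slope is not identified when $n=1$ (Remark~\ref{rem:mean}). Without any grouping, mean independence generally gives bounds rather than a value \citep{DGM}. Identification from the two marginal distributions with a known noise distribution is reviewed by \citet{BSS}.

If the covariate distributions of the groups are translates of a single distribution, the case $n=1$ is a classical errors-in-variables model whose latent regressor is the group mean. By the theorem of \citet{Reiersol}, the slope is then identified unless the group means are Gaussian. It can be estimated from cumulants \citep{Geary} or from characteristic functions \citep{BenMoshe}, and the latter work also treats several regressors. \citet{Nghiem} allow the error distribution to change between units, provided that it is symmetric. In all these results the errors are independent of the latent regressor. This is hard to defend for biomarkers, whose spread and skewness usually change with their mean. When the group distributions are arbitrary, the two errors depend on the group mean and on each other, and we shall see that Reiers{\o}l's conclusion becomes false.

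In this work we leave the group distributions unrestricted and answer the question positively. We replace the independence of the errors by the exchangeability of the two animals of a group. Each possible slope imposes a reflection symmetry on an observable ratio of characteristic functions. Two slopes of different magnitudes would make this ratio invariant under a hyperbolic rotation, and one light tail is enough to exclude this (Theorem~\ref{the:main}). For bounded data we also determine the cost of the missing replicate (Theorem~\ref{the:minimax}). The rate remains $K^{-1/2}$, but the worst-case constant is exponential in the inverse of the between-group variance, whereas it is at most polynomial with one more animal per group. Finally, we treat several covariates and construct estimators and confidence sets. The proofs are gathered in Appendix~\ref{sec:proofs}.

\section{Identification approaches}\label{sec:ident}

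A group is described by the distribution $P$ of the covariates among its animals. We regard $P$ as a random probability measure on $\R^d$ and call its law the \emph{design}. Given $P$, the covariates $X$ and $X'$ of the two animals are independent with distribution $P$. We observe $X$ on the first animal and
\begin{equation}\label{eq:model}
Y=\beta^\top X'+\epsilon
\end{equation}
on the second, where $\epsilon$ is independent of $(P,X,X')$. The design and the distribution of $\epsilon$ are unknown, and the intercept is included in $\epsilon$. We denote by $\mu_P$ the mean of $P$ when it exists.

A vector $\gamma\in\R^d$ is called \emph{compatible} if some model of the form \eqref{eq:model} with coefficient $\gamma$ produces the same law of $(X,Y)$. No restriction is placed on the design or the noise of this competing model. We say that $\beta$ is \emph{identified} if it is the only compatible vector.

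\subsection{A symmetry of three groups}

Let $\phi$, $\phi_Y$, $\phi_\epsilon$, $\phi_{XY}$ and $\psi$ be the characteristic functions of $X$, $Y$, $\epsilon$, $(X,Y)$ and $(X,X')$. We have
\begin{equation}\label{eq:cf}
\psi(v,w)=\psi(w,v),\qquad
\phi_{XY}(v,t)=\psi(v,t\beta)\phi_\epsilon(t),\qquad
\phi_Y(t)=\phi(t\beta)\phi_\epsilon(t).
\end{equation}
Place three independent groups on a circle, and add to each response a linear combination of the covariates observed in the next group:
\begin{equation}\label{eq:Z}
Z_1=Y_1+\gamma^\top X_2,\qquad Z_2=Y_2+\gamma^\top X_3,\qquad Z_3=Y_3+\gamma^\top X_1 .
\end{equation}

\begin{Lem}\label{lem:three}
If $\gamma$ is compatible, then $(Z_1,Z_2,Z_3)$ is exchangeable. In particular the function
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta_\gamma(s,t)&=\E e^{isZ_1+itZ_2}-\E e^{itZ_1+isZ_2}\\
&=\phi_Y(s)\,\phi_{XY}(s\gamma,t)\,\phi(t\gamma)-\phi_Y(t)\,\phi_{XY}(t\gamma,s)\,\phi(s\gamma)
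\end{split}
\end{equation}
vanishes identically.
\end{Lem}

Thus, at a compatible value, the data do not reveal the direction in which the circle is traversed. This is analogous to the time reversibility of linear processes, which is also a very restrictive property outside the Gaussian case \citep{Weiss}. Note that $\Delta_0=0$ in every model, so the value $0$ has to be treated separately.

Near the origin we can define $\Psi(v,w)=\psi(v,w)/\{\phi(v)\phi(w)\}$, and \eqref{eq:cf} gives
\begin{equation}\label{eq:factor}
\Delta_\gamma(s,t)=\phi_Y(s)\phi_Y(t)\phi(s\gamma)\phi(t\gamma)
\big[\Psi(s\gamma,t\beta)-\Psi(s\beta,t\gamma)\big]
\end{equation}
for small $s$ and $t$. The bracket does not involve the noise.

\subsection{One covariate}

For $d=1$ we consider the two following assumptions.
\begin{itemize}
\item[$\mathbf A_1$] The groups differ: $P$ is not almost surely equal to a fixed distribution.
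\item[$\mathbf A_2$] One tail of $X$ is lighter than Gaussian: as $x\to+\infty$, either $x^{-2}\log\P(X<-x)\to-\infty$ or $x^{-2}\log\P(X>x)\to-\infty$.
\end{itemize}
Without $\mathbf A_1$, the variables $X$ and $Y$ are independent and $0$ is compatible. Assumption $\mathbf A_2$ concerns only the pooled distribution of $X$. With the convention $\log0=-\infty$, it holds for every nonnegative covariate, however heavy its right tail.

\begin{The}\label{the:main}
Let $d=1$ and $\beta\neq0$, and suppose that $\mathbf A_1$ and $\mathbf A_2$ hold. Whatever the distribution of $\epsilon$, every compatible $\gamma$ satisfies $|\gamma|=|\beta|$. If moreover $\E|X|<\infty$ and $\mu_P$ is not almost surely constant, then $\beta$ is identified.
\end{The}

The first statement involves no moments and allows all group means to be equal. The sign requires an additional condition, since it is lost when every $P$ is symmetric about $0$. The proof also shows that, under $\mathbf A_1$ and $\mathbf A_2$, $X$ and $Y$ are independent if and only if $\beta=0$. A zero slope can therefore be tested with any test of independence.

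\begin{Rem}[The tail condition is sharp]\label{rem:gauss}
For $\beta\in[1,2]$, let $W,U,U',\epsilon$ be independent centered Gaussian variables with respective variances
\begin{equation}\label{eq:gauss}
4/\beta,\qquad 5-4/\beta,\qquad 5-4/\beta,\qquad 21-5\beta^2 ,
\end{equation}
and put $X=W+U$ and $X'=W+U'$. Then $(X,Y)$ is Gaussian with variances $5$ and $21$ and covariance $4$, for every $\beta$. After rescaling, this classical example shows that $-\infty$ cannot be replaced by any finite bound in $\mathbf A_2$.
\end{Rem}

\begin{Rem}[There are non-Gaussian exceptions]\label{rem:laplace}
Let $\beta>0$ and $0<a<1$, and let $P$ have one of the two densities $\frac12(1\pm a\operatorname{sign}x)e^{-|x|}$, with equal probabilities. Their characteristic functions are $(1\pm ias)/(1+s^2)$, so that
\[
\phi_{XY}(s,t)=(1-a^2\beta st)\,\phi(s)\phi_Y(t).
\]
Every $\gamma\in[a^2\beta,\beta]$ is compatible. Indeed, it suffices to replace $a^2$ by $a^2\beta/\gamma$ and to multiply $\phi_\epsilon$ by $(1+\gamma^2t^2)/(1+\beta^2t^2)$, which is the characteristic function of a mixture of a point mass and a Laplace distribution. Here $\mu_P=\pm a$, so Reiers{\o}l's criterion does not extend to model \eqref{eq:model}.
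\end{Rem}

\begin{Rem}[Two conditional moments of the noise are not enough]\label{rem:mean}
Let $X,X',Y$ take values in $\{-1,1\}$, with $\mu_P=\pm a$ equally likely and $\E(Y\mid P,X,X')=\beta X'$, where $0<a,\beta<1$. The residual $Y-\beta X'$ has conditional mean $0$ and constant conditional variance $1-\beta^2$. Yet $\P(X=x,Y=y)=(1+a^2\beta xy)/4$ determines only $a^2\beta$.
\end{Rem}

When both tails are at least Gaussian, a failure of identification still leaves a visible trace in the data.

\begin{Prop}\label{prop:score}
Let $d=1$. Suppose that $X$ and $Y$ have finite variances, that $\Cov(X,Y)\ne0$, and that $\phi_Y$ does not vanish on any interval. If $\beta$ is not identified, then $X$ has an absolutely continuous density $f$ and
\begin{equation}\label{eq:score}
\E(Y\mid X)=\E Y-\Cov(X,Y)\,\frac{f'(X)}{f(X)}\qquad\text{almost surely}.
\end{equation}
\end{Prop}

Equation \eqref{eq:score} has the form of Tweedie's formula \citep{Efron} and involves only the observed variables. Under the assumptions of the proposition, $\beta$ is therefore identified if $X$ has an atom, if its density has a jump, or if $\E(Y\mid X)$ is affine and $X$ is not Gaussian.

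\subsection{Several covariates}

For $d\ge2$, the analogue of the rank condition of \citet{ABC} is that $\Var(\mu_P)$ is nonsingular. This condition does not suffice, even for bounded covariates, but the designs for which identification fails are exceptional.

\begin{The}\label{the:multi}
Let $d\geq2$.
\begin{enumerate}
\item[(i)] If $X$ is bounded and is not independent of $Y$, each half-line starting at the origin contains at most one compatible vector.
\item[(ii)] There is a design with bounded $X$ and nonsingular $\Var(\mu_P)$ such that, for every $\beta\ne0$ and every noise, the compatible vectors contain a neighborhood of $\beta$ in the sphere of radius $\|\beta\|$.
\item[(iii)] There is a set $\mathcal G$ of designs on $[0,1]^d$, open and dense for the weak topology, such that for each design in $\mathcal G$ every $\beta\neq0$ is identified, whatever the noise.
\end{enumerate}
\end{The}

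\section{Sampled data and estimators}\label{sec:est}

We now observe independent copies $(X_1,Y_1),\dots,(X_K,Y_K)$ of $(X,Y)$, one for each group. Let $\Hil$ be the space of square integrable complex functions on $[-1,1]^2$, regarded as a real Hilbert space with inner product $\langle f,g\rangle=\frac14\operatorname{Re}\iint f\bar g$. Any other square centered at the origin could be used. We define $\widehat\Delta_\gamma\in\Hil$ by replacing the characteristic functions in the second line of \eqref{eq:Delta} by their empirical versions. Given a compact set $\Theta\subset\R^d$ that does not contain $0$, we consider the estimator
\begin{equation}\label{eq:est}
\widehat\beta\in\operatorname*{arg\,min}_{\gamma\in\Theta}\|\widehat\Delta_\gamma\| .
\end{equation}
It uses a continuum of moment conditions, in the manner of \citet{CF} and \citet{BenMoshe}. It requires neither deconvolution nor a smoothing parameter that varies with $K$.

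\section{Consistency and asymptotic distribution}\label{sec:asymp}

When $\E\|X\|<\infty$, the map $\gamma\mapsto\Delta_\gamma$ is continuously differentiable from $\R^d$ to $\Hil$. We denote by $D$ its derivative at $\beta$, and we introduce the following assumption.
\begin{itemize}
\item[$\mathbf A_3$] $\E\|X\|<\infty$, $\beta$ is an interior point of $\Theta$, $\Delta_\gamma\neq0$ in $\Hil$ for all $\gamma\in\Theta\setminus\{\beta\}$, and $D$ is injective.
\end{itemize}
In the settings of Section~\ref{sec:ident}, the last two requirements are automatic.

\begin{Lem}\label{lem:A3}
Let $\beta$ be an interior point of $\Theta$. Then $\mathbf A_3$ holds in each of the following cases:
\begin{enumerate}
\item[(a)] $d=1$, $\mathbf A_1$ and $\mathbf A_2$ hold, $\E|X|<\infty$ and $-\beta\notin\Theta$;
\item[(b)] $d\ge2$ and the design belongs to the set $\mathcal G$ constructed for Theorem~\ref{the:multi}.
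\end{enumerate}
\end{Lem}

\begin{Prop}\label{prop:clt}
Under $\mathbf A_3$, as $K$ tends to infinity,
\[
\sqrt K\,(\widehat\beta-\beta)\rightsquigarrow\mathcal N(0,\Gamma),
\]
where $\Gamma$ is the covariance matrix of a bounded influence function given in the proof.
\end{Prop}

No moment of the noise is required. If $d=1$, the variances are finite and the group means vary, the set $\Theta$ can be chosen from the data. Indeed $\Cov(X,Y)=\beta\Var(\mu_P)$ has the sign of $\beta$, and
\[
|\Cov(X,Y)|/\Var (X)\le|\beta|\le\{\Var (Y)/\Var (X)\}^{1/2}.
\]
We may take the interval of the estimated sign whose endpoints are half the estimated lower bound and twice the estimated upper bound. With probability tending to one, it contains a fixed neighborhood of $\beta$ and lies in a fixed compact set that avoids $0$ and $-\beta$. This is all that the proof uses.

\section{The particular case of simple linear regression}\label{sec:simple}

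For $d=1$ and bounded data, the slope can be written explicitly. Put $c=\Cov(X,Y)$ and
\[
A(s)=\frac{\Cov(Y,e^{sX})}{\E e^{sX}},\qquad B(s)=\frac{\Cov(X,e^{sY})}{\E e^{sY}} .
\]
If the group means vary then $c\ne0$, and we can assume $c>0$ by changing the sign of $Y$.

\begin{Prop}\label{prop:formula}
If $X$ and $\epsilon$ are bounded and $c>0$, then
\begin{equation}\label{eq:formula}
\beta=\exp\left\{\frac1c\int_0^\infty\frac{A(s)-B(s)}{s^2}\,ds\right\}.
\end{equation}
\end{Prop}

A truncated version of \eqref{eq:formula} gives an estimator whose risk is bounded uniformly over the designs. Let $\mathcal C_\tau$ be the class of all models \eqref{eq:model} such that
\[
d=1,\qquad |X|\le1,\qquad|\epsilon|\le1,\qquad\beta\in[1,2],\qquad\Var(\mu_P)\ge\tau^2 .
\]
Let $R_K(\tau)=\inf_{\widetilde\beta}\sup_{\mathcal C_\tau}\E|\widetilde\beta-\beta|$, where the infimum is over all estimators based on $K$ groups.

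\begin{The}\label{the:minimax}
There are absolute constants $c_1,c_2,\tau_0>0$ such that, for all $K\ge1$ and $0<\tau\le\tau_0$,
\[
\frac18\min\left\{1,\frac{e^{c_1/\tau^2}}{\sqrt K}\right\}\le R_K(\tau)\le
\min\left\{1,\frac{e^{c_2/\tau^2}}{\sqrt K}\right\}.
\]
The upper bound also holds for nonrandom group distributions $P_1,\dots,P_K$ on $[-1,1]$ whose means have empirical variance at least $\tau^2$.
\end{The}

For comparison, suppose that the covariate $X''$ of a third animal is recorded in each group. Then $v=\Cov(X,X'')\ge\tau^2$ can be estimated directly, and $c=\beta v$. The minimizer of $|\widehat c-\gamma\widehat v|$ over $[1,2]$ has error at most $2\tau^{-2}(|\widehat c-c|+2|\widehat v-v|)$, hence risk $O(\tau^{-2}K^{-1/2})$. A fixed small accuracy is thus reached with $O(\tau^{-4})$ groups of three animals, whereas $e^{\Theta(1/\tau^2)}$ groups of two animals are necessary and sufficient. The lower bound comes from a slight truncation of the Gaussian model \eqref{eq:gauss}.

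\section{Bootstrap and finite sample confidence sets}\label{sec:conf}

Since there is nothing to resample within a group, we resample the groups. Let $\beta^*$ be the estimator \eqref{eq:est} computed from $K$ pairs drawn with replacement among the $(X_k,Y_k)$.

\begin{Prop}\label{prop:boot}
Under $\mathbf A_3$, the conditional distribution of $\sqrt K(\beta^*-\widehat\beta)$ given the data converges weakly, in probability, to $\mathcal N(0,\Gamma)$. The percentile interval for $\beta_j$ has the nominal asymptotic level whenever $\Gamma_{jj}>0$.
\end{Prop}

Theorem~\ref{the:minimax} suggests caution with asymptotic intervals near the exceptional models. Lemma~\ref{lem:three} gives confidence sets that remain valid there. Split the groups into $J=\lfloor K/3\rfloor$ disjoint triples, without looking at the data. For the $j$th triple, form the variables \eqref{eq:Z}, put $Z_4=Z_1$, and define $\xi_j(\gamma)\in\Hil$ by
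\[
\xi_j(\gamma)(s,t)=\frac13\sum_{l=1}^3\big(e^{isZ_l+itZ_{l+1}}-e^{itZ_l+isZ_{l+1}}\big).
\]
Let $p(\gamma)$ be the proportion of sign vectors $e\in\{-1,1\}^J$ for which $\|\sum_je_j\xi_j(\gamma)\|\ge\|\sum_j\xi_j(\gamma)\|$. For $\alpha\in(0,1)$, put $C_\alpha=\{\gamma\in\R^d:p(\gamma)>\alpha\}$.

\begin{Prop}\label{prop:exact}
For every $K\ge3$, every design, every noise and every $\beta\in\R^d$,
\[
\P(\beta\in C_\alpha)\ge1-\alpha .
\]
Under $\mathbf A_3$, we also have $\sup\{\|\gamma-\beta\|:\gamma\in C_\alpha\cap\Theta\}=O_P(K^{-1/2})$, with $\sup\emptyset=0$.
\end{Prop}

\section{Discussion}

The independence of the noise is a stronger assumption than estimators based on group means and variances require. We have shown that it can take the place of replication. For a nonnegative biomarker with finite mean, one animal per cohort in each group gives the parametric rate, whatever the shapes of the group distributions. Replication remains valuable when the data are nearly Gaussian, and Theorem~\ref{the:minimax} measures this value in the worst case.

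Our results are theoretical. We have not studied the procedures numerically, and we do not claim that $\widehat\beta$ is efficient. The sharp constant in the exponent of Theorem~\ref{the:minimax} is left open, as is an explicit description of the identifying designs for $d\ge2$. Finally, Lemma~\ref{lem:three} holds for any model $Y=g(X')+\epsilon$, with $g(X_k)$ in place of $\gamma^\top X_k$. Valid confidence sets are therefore available for nonlinear regression, and it would be useful to know when they shrink to a point.

\appendix
\section{Some classical theorems}\label{sec:classical}

The first result follows from the Schwarz reflection principle.

\begin{The}\label{the:schwarz}
A function that is continuous on the closed upper half-plane, holomorphic in its interior, and zero on a nonempty open real interval is identically zero.
\end{The}

\begin{The}[\citealp{BCR}, Sections 2.8 and 9.3]\label{the:semialg}
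Let $E\subset\R^q\times\R^N$ be semialgebraic, and suppose that each fiber of $E$ over $\R^q$ has dimension at most $N-q-1$. Then the projection of $E$ on $\R^N$ lies in the zero set of a nonzero polynomial.
\end{The}

\begin{The}[\citealp{vdV}, Example 19.8 and Theorems 19.4 and 23.4]\label{the:ulln}
A class of functions that depend continuously on a parameter in a compact set and have an integrable envelope has finite $L^1$ bracketing numbers, and it satisfies the uniform law of large numbers. For independent and identically distributed vectors with covariance matrix $\Gamma$, the bootstrap mean, centered at the sample mean and multiplied by $\sqrt K$, converges conditionally in distribution to $\mathcal N(0,\Gamma)$, almost surely.
\end{The}

The next statement is Le Cam's two-point bound; see \citet[Chapter 2]{Tsybakov}.

\begin{The}\label{the:lecam}
If two parameter values at distance $\delta$ correspond to densities $q_0,q_1$ with $\|\sqrt{q_0}-\sqrt{q_1}\|_2\le1/(2\sqrt K)$, then every estimator based on $K$ independent observations has mean absolute error at least $\delta/4$ at one of these values.
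\end{The}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
The law of $(Z_1,Z_2,Z_3)$ depends only on $\gamma$ and on the law of $(X,Y)$, so we may assume $\gamma=\beta$. With $t_0=t_3$, its characteristic function is
\[
\prod_{l=1}^3\phi_{XY}(t_{l-1}\beta,t_l)
=\psi(t_3\beta,t_1\beta)\,\psi(t_1\beta,t_2\beta)\,\psi(t_2\beta,t_3\beta)\prod_{l=1}^3\phi_\epsilon(t_l).
\]
This is symmetric in $(t_1,t_2,t_3)$ because $\psi$ is symmetric. The second line of \eqref{eq:Delta} holds for any $\gamma$, since $Y_1$, $(X_2,Y_2)$ and $X_3$ are independent.
\end{proof}

Theorem~\ref{the:main} rests on the following lemma.

\begin{Lem}\label{lem:rigid}
Let $d=1$ and suppose that $\mathbf A_1$ and $\mathbf A_2$ hold. If $\lambda\neq0$ and $\Psi(\lambda s,t)=\Psi(s,\lambda t)$ for all $(s,t)$ near the origin, then $|\lambda|=1$.
\end{Lem}

\begin{proof}
Suppose that $|\lambda|\ne1$. Using the identity twice gives the same identity for $\lambda^2$, and a change of variables gives it for $\lambda^{-2}$. Hence, for some $r>1$,
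\begin{equation}\label{eq:cross}
\psi(rs,t)\,\phi(s)\,\phi(rt)=\psi(s,rt)\,\phi(rs)\,\phi(t)
\end{equation}
near the origin. Replacing $X$ by $-X$ if necessary, we assume that the left tail is the light one.

\emph{Step 1: growth of the Laplace transform.} For $u\ge0$ let $L(u)=\E e^{-uX}$ and $\ell=\log L$. Put $X_-=\max(-X,0)$. By $\mathbf A_2$, $\E e^{MX_-^2}<\infty$ for every $M>0$, and $-uX\le MX_-^2+u^2/(4M)$. Thus $L$ is finite and $\limsup_{u\to\infty} \ell(u)/u^2\le0$. Also $L(u)\ge e^{-ux_0}\P(X\le x_0)$ for any $x_0$. Therefore
\begin{equation}\label{eq:growth}
\ell(u)=o(u^2)\quad\text{as }u\to\infty .
\end{equation}
The function $\ell$ is convex, and $\ell(u)\to0$ as $u\downarrow0$ by dominated convergence.

\emph{Step 2: continuation.} Since $X_-$ has all exponential moments, both sides of \eqref{eq:cross} extend continuously to $\{\operatorname{Im}s\ge0,\operatorname{Im}t\ge0\}$. When one variable is fixed, they are holomorphic in the other on the open half-plane. We apply Theorem~\ref{the:schwarz} first in $s$, for each small real $t$, and then in $t$, for each $s$. This shows that \eqref{eq:cross} holds on the whole of this set. On the imaginary axes it says that
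\[
\rho(u,v)=\frac{\E e^{-uX-vX'}}{L(u)L(v)}
\]
satisfies $\rho(ru,v)=\rho(u,rv)$ for all $u,v>0$. Consequently
\begin{equation}\label{eq:hyperbola}
\rho(a,a)=\rho(r^ma,r^{-m}a)\qquad\text{for all }a>0\text{ and all integers }m\ge0 .
\end{equation}

\emph{Step 3: limit along the hyperbola.} H\"older's inequality with exponents $(u+v)/u$ and $(u+v)/v$ gives $\E e^{-uX-vX'}\le L(u+v)$. For $u=r^ma$ and $v=r^{-m}a$, we have $v\le u$ and $v/u=a^2/u^2$. By convexity,
\[
\log\rho(u,v)\le\ell(u+v)-\ell(u)-\ell(v)\le a^2\,\frac{\ell(2u)-\ell(u)}{u^2}-\ell(v).
\]
By \eqref{eq:growth}, the right side tends to $0$ as $m\to\infty$. Hence $\rho(a,a)\le1$ by \eqref{eq:hyperbola}. On the other hand, with $L_P(a)=\int e^{-ax}dP(x)$, conditional independence gives
\[
\rho(a,a)=1+\Var\{L_P(a)\}/L(a)^2 .
\]
So, almost surely, $L_P(a)=L(a)$ for all rational $a>0$, and then for all $a>0$ by continuity. By the uniqueness theorem for Laplace transforms, $P$ is almost surely the law of $X$. This contradicts $\mathbf A_1$.
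\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Near the origin, \eqref{eq:cf} gives
\begin{equation}\label{eq:ratio}
\phi_{XY}(s,t)/\{\phi(s)\phi_Y(t)\}=\Psi(s,\beta t).
\end{equation}
If $X$ and $Y$ were independent, $\Psi$ would equal $1$ near the origin, which contradicts Lemma~\ref{lem:rigid}. In particular $0$ is not compatible. If $\gamma\neq0$ and $\Delta_\gamma$ vanishes near the origin, then by \eqref{eq:factor} Lemma~\ref{lem:rigid} applies with $\lambda=\gamma/\beta$, so that $|\gamma|=|\beta|$. With Lemma~\ref{lem:three}, this proves the first statement.

Suppose now that $-\beta$ is compatible, and mark the objects of the competing model with a tilde. By \eqref{eq:ratio}, $\widetilde\Psi(s,t)=\Psi(s,-t)$ near the origin. Let $\chi(s)=\int e^{isx}dP(x)/\phi(s)$, so that $\Psi(s,s)=\E\chi(s)^2$ and $\Psi(s,-s)=\E|\chi(s)|^2$. For small $s$,
\[
\E\chi(s)^2=\E|\widetilde\chi(s)|^2\ge|\E\widetilde\chi(s)^2|=\E|\chi(s)|^2 .
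\]
Taking real parts, we obtain $\operatorname{Im}\chi(s)=0$ almost surely. If $\E|X|<\infty$, then $\operatorname{Im}\chi(s)/s\to\mu_P-\E X$ almost surely along any sequence $s\to0$. Hence $\mu_P$ is almost surely constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
We center $X$ and $Y$ and write $c=\Cov(X,Y)$. In any model with coefficient $\gamma$ we have $c=\gamma\Var(\mu_P)$, so all compatible values have the sign of $c$. Take two of them, $\gamma_1$ and $\gamma_2$, with $\lambda=\gamma_1/\gamma_2\in(0,1)$. Let $a(s)=\E(Ye^{isX})$ and $b(s)=\E(Xe^{isY})$. Differentiating $\Delta_{\gamma_j}(s,t)=0$ in $t$ at $0$ gives
\[
\phi_Y(s)\,a(\gamma_js)=\gamma_j\,b(s)\,\phi(\gamma_js),\qquad j=1,2 .
\]
We eliminate $b$ and cancel $\phi_Y$, which is nonzero on a dense set. By continuity,
\[
a(\lambda s)\phi(s)=\lambda\,a(s)\phi(\lambda s)\qquad\text{for all }s .
\]
The function $h(s)=a(s)-ics\phi(s)$ satisfies the same equation, and $h(s)=o(s)$ at $0$. By \eqref{eq:cf}, the zero set of $\phi$ is nowhere dense, and it avoids a neighborhood of $0$. Hence the points $s$ such that $\phi(\lambda^ms)\neq0$ for all $m\ge0$ are dense. At such a point,
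\[
h(s)/\phi(s)=\lambda^{-m}h(\lambda^ms)/\phi(\lambda^ms)\to0 .
\]
Thus $a(s)=ics\phi(s)$ for all $s$. Let $\nu$ be the law of $X$ and $r(x)=\E(Y\mid X=x)$. The last identity is the Fourier transform of $r\nu=-c\nu'$, where $\nu'$ is the distributional derivative. Since $\nu'$ is then a finite signed measure, $\nu$ has a density $f$. It follows that $f'=-rf/c$ is integrable, which proves the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:multi}]
(i) The vector $0$ is not compatible, because $X$ and $Y$ are dependent. Suppose that $\gamma$ and $\lambda\gamma$ are compatible, with $\lambda>0$, and consider the model with coefficient $\gamma$. Then $(\gamma^\top X,Y)$ follows a scalar model with slope $1$, for which $\lambda$ is compatible. This scalar model satisfies $\mathbf A_2$. It also satisfies $\mathbf A_1$, since otherwise $\gamma^\top X'$, and hence $Y$, would be independent of $X$. Theorem~\ref{the:main} gives $\lambda=1$.

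(ii) We use the fact that a positive semidefinite matrix $\Sigma$ with trace at most $\delta^2$ is the covariance matrix of a centered vector $\zeta$ with $\|\zeta\|\le\delta$. It suffices to let $\zeta$ be $0$ or $\pm\delta$ times a unit eigenvector, with suitable probabilities. Take $\delta=1$, and let $P$ have density $1+\zeta^\top x$ with respect to the uniform distribution on the unit sphere. Then $\mu_P=\zeta/d$, and $(X,X')$ has density $1+x^\top\Sigma x'$.

Under the uniform distribution, $\E(X'\mid\beta^\top X'=y)=y\beta/\|\beta\|^2$. Hence $(X,\beta^\top X')$ has density $1+y\,x^\top\Sigma\beta/\|\beta\|^2$ with respect to a measure that depends only on $\|\beta\|$. Choose $\Sigma=I/(2d)$. For $\gamma$ close to $\beta$, there is a symmetric matrix $\widetilde\Sigma$ close to $\Sigma$ with $\widetilde\Sigma\gamma=\Sigma\beta$. It is positive definite with trace less than $1$, so $\gamma$ is compatible if $\|\gamma\|=\|\beta\|$.

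(iii) For a design on $[0,1]^d$, consider the expansion near the origin
\[
m(v)=\frac{\Cov(X',e^{v^\top X})}{\E e^{v^\top X}}=\sum_{a\ge1}m_a(v),
\]
where $m_a$ belongs to the space $V_a$ of homogeneous polynomial maps $\R^d\to\R^d$ of degree $a$. The gradient of $\Psi(v,w)$ in $w$ at $w=0$ is $i\,m(iv)$. If $\Delta_\gamma$ vanishes near the origin, we differentiate the bracket of \eqref{eq:factor} in $t$ at $0$ and expand in $s$ to obtain
\begin{equation}\label{eq:gen1}
\beta^\top m_a(\gamma)=\gamma^\top m_a(\beta)\qquad\text{for all }a .
\end{equation}
The bracket vanishes at $\gamma=\beta$. So, if $Du=0$, its derivative in $\gamma$ along $u$ vanishes there too, and in the same way
\begin{equation}\label{eq:gen2}
\beta^\top m_a'(\beta)u=u^\top m_a(\beta)\qquad\text{for all }a ,
\end{equation}
where $m_a'$ is the Jacobian matrix.

Fix $\beta\ne0$, $\gamma\notin\{0,\beta\}$, $u\ne0$ and an even $a\ge2$. We claim that each of these equations is a nontrivial linear condition on $m_a\in V_a$. If $\gamma=\lambda\beta$, then \eqref{eq:gen1} reads $(\lambda^a-\lambda)\beta^\top m_a(\beta)=0$, with $\lambda^a\neq\lambda$. If $u=\lambda\beta$, then \eqref{eq:gen2} reads $\lambda(a-1)\beta^\top m_a(\beta)=0$. If $\gamma$, respectively $u$, is not a multiple of $\beta$, the equation fails for $m_a(v)=(\beta^\top v)^aw$, where $w$ is orthogonal to $\beta$ but not to $\gamma$, respectively $u$. This proves the claim.

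Let $V=V_2\times V_4\times\dots\times V_{4d+2}$. For each pair $(\beta,\gamma)$ or $(\beta,u)$ as above, the equations define a subspace of $V$ of codimension $2d+1$. By Theorem~\ref{the:semialg} with $q=2d$, some nonzero polynomial $\Pi$ on $V$ vanishes on all these subspaces. Let $\mathcal G$ be the set of designs with $\Pi(m_2,m_4,\dots,m_{4d+2})\ne0$. For such a design and any $\beta\neq0$,
\begin{equation}\label{eq:good}
D\text{ is injective, and }\Delta_\gamma\text{ vanishes near the origin only if }\gamma\in\{0,\beta\}.
\end{equation}
If $0$ were compatible, $X$ and $Y$ would be independent and every $\Delta_\gamma$ would vanish. Hence $\beta$ is identified.

The quantity $\Pi(m_2,\dots,m_{4d+2})$ is a polynomial in finitely many moments of $(X,X')$, and each moment is a continuous affine function of the design. So $\mathcal G$ is open. A segment of designs with one end in $\mathcal G$ has only finitely many points outside $\mathcal G$, so $\mathcal G$ is dense as soon as it is nonempty.

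To see that it is nonempty, let $p=(p_1,\dots,p_N)$ be an orthonormal basis, in $L^2([0,1]^d)$, of the polynomials of degree at most $4d+2$ with integral zero, with $p_j(x)=\sqrt{12}(x_j-\frac12)$ for $j\le d$. Let $P$ have density $1+\zeta^\top p$, where $\zeta$ is centered and small enough for this to be nonnegative. As in (ii), the covariance matrix $\Sigma$ of $\zeta$ can be any symmetric matrix near a small positive multiple of the identity. Then $X$ is uniform, and the $j$th coordinate of $m(v)$ is
\[
\frac1{\sqrt{12}}\sum_{l=1}^N\Sigma_{lj}\,\frac{\E\{p_l(X)e^{v^\top X}\}}{\E e^{v^\top X}} .
\]
We vary only the block $(\Sigma_{lj})_{l>d,\,j\le d}$ and its transpose. The map from this block to $(m_2,m_3,\dots,m_{4d+2})$ is affine, between two spaces of dimension $d(N-d)$. It is injective. Indeed, let $g$ be in the span of $p_{d+1},\dots,p_N$, so that $g$ is orthogonal to affine functions. If $\E\{g(X)e^{v^\top X}\}/\E e^{v^\top X}$ has no terms of degrees $2,\dots,4d+2$, then $g$ is orthogonal to all polynomials of degree at most $4d+2$, and $g=0$. These designs therefore cover a nonempty open subset of $V$, on which $\Pi$ cannot vanish identically.
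\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A3}]
Case (b) follows from \eqref{eq:good}. In case (a), if $\Delta_\gamma=0$ in $\Hil$, then $\Delta_\gamma$ vanishes near the origin by continuity, and the proof of Theorem~\ref{the:main} gives $\gamma\in\{0,\beta,-\beta\}$. Suppose that $D=0$. The function $\Psi$ is continuously differentiable, and differentiating \eqref{eq:factor} at $\gamma=\beta$ gives $s\,\partial_s\Psi(s,t)=t\,\partial_t\Psi(s,t)$ near the origin. For small $(s,t)$, the function $x\mapsto\Psi(2^xs,2^{1-x}t)$ is then constant on $[0,1]$. Thus $\Psi(2s,t)=\Psi(s,2t)$, which contradicts Lemma~\ref{lem:rigid}.
\end{proof}

The next lemma serves for the estimator, the bootstrap and the confidence set. We write $D^\dagger$ for the adjoint of $D$.

\begin{Lem}\label{lem:md}
Suppose that $\mathbf A_3$ holds. Let $G_K:\R^d\to\Hil$ be random continuously differentiable maps that converge in probability to $\gamma\mapsto\Delta_\gamma$, together with their derivatives, uniformly on compact sets. Then for some $\kappa>0$, with probability tending to one,
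\begin{equation}\label{eq:sep}
\|G_K(\gamma)-G_K(\beta)\|\ge\kappa\|\gamma-\beta\|\qquad\text{for all }\gamma\in\Theta .
\end{equation}
If moreover $\|G_K(\beta)\|=O_P(K^{-1/2})$, every minimizer $\widehat\gamma$ of $\|G_K\|$ over $\Theta$ satisfies
\[
\widehat\gamma-\beta=-(D^\dagger D)^{-1}D^\dagger G_K(\beta)+o_P(K^{-1/2}).
\]
\end{Lem}

\begin{proof}
Let $\sigma=\min_{\|u\|=1}\|Du\|>0$. On a small open ball centered at $\beta$, the derivative $G_K'$ is within $\sigma/2$ of $D$ with probability tending to one. The mean value inequality gives \eqref{eq:sep} on this ball. On the rest of $\Theta$, $\|\Delta_\gamma\|$ is bounded away from $0$ by compactness, and \eqref{eq:sep} follows from uniform convergence.

For a minimizer, \eqref{eq:sep} gives $\kappa\|\widehat\gamma-\beta\|\le2\|G_K(\beta)\|=O_P(K^{-1/2})$. With probability tending to one, $\widehat\gamma$ is then an interior point, so that $G_K'(\widehat\gamma)^\dagger G_K(\widehat\gamma)=0$. It remains to substitute $G'_K(\widehat\gamma)=D+o_P(1)$ and $G_K(\widehat\gamma)=G_K(\beta)+D(\widehat\gamma-\beta)+o_P(K^{-1/2})$.
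\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:clt} and~\ref{prop:boot}]
The functions $e^{iv^\top x+ity}$ and their gradients in $v$ have the integrable envelope $1+\|x\|$. By Theorem~\ref{the:ulln}, their empirical means converge uniformly for $(v,t)$ in compact sets. The same holds in probability for the bootstrap means, because the bracketing numbers are finite and, by truncation, the bootstrap mean of each integrable function converges in probability to its expectation. Hence Lemma~\ref{lem:md} applies to $\widehat\Delta$ and to its bootstrap version $\Delta^*$.

For fixed $(s,t)$, $\widehat\Delta_\beta(s,t)$ is a difference of two products of three empirical means of variables of modulus one. We expand these products around the expectations. Since $\Delta_\beta=0$,
\[
\widehat\Delta_\beta=\frac1K\sum_{k=1}^K\eta(X_k,Y_k)+r_K ,
\]
where $\eta(x,y)(s,t)=\eta_0(s,t)-\eta_0(t,s)$ and
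\[
\eta_0(s,t)=e^{isy}\phi_{XY}(s\beta,t)\phi(t\beta)+\phi_Y(s)e^{is\beta^\top x+ity}\phi(t\beta)+\phi_Y(s)\phi_{XY}(s\beta,t)e^{it\beta^\top x}.
\]
The function $\eta$ is bounded and $\E\eta(X,Y)=3\Delta_\beta=0$. Each term of $r_K$ contains at least two centered means. Their fourth moments are $O(K^{-2})$ uniformly in $(s,t)$, so $\E\|r_K\|^2=O(K^{-2})$. With the bounded function $\iota=-(D^\dagger D)^{-1}D^\dagger\eta$, Lemma~\ref{lem:md} gives
\[
\widehat\beta-\beta=\frac1K\sum_{k=1}^K\iota(X_k,Y_k)+o_P(K^{-1/2}).
\]
This proves Proposition~\ref{prop:clt}, with $\Gamma=\Var\{\iota(X,Y)\}$.

Under the joint law of the data and the resampling, the deviations of the bootstrap means from the true expectations satisfy the same fourth moment bound. The expansion therefore holds for $\beta^*-\beta$, with the resampled pairs. We subtract the two expansions and apply the second part of Theorem~\ref{the:ulln} to $\iota$. The statement on percentile intervals follows because the limit of the $j$th coordinate is continuous and symmetric \citep[Lemma 23.3]{vdV}.
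\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $m(s)=\Cov(X',e^{sX})/\E e^{sX}$, which is bounded by $\|X'-\E X\|_\infty$. The independence of $\epsilon$ gives $A(s)=\beta m(s)$. Together with the exchangeability of $(X,X')$, it gives $B(s)=m(\beta s)$. The function $g(s)=A(s)/s$ is smooth, with $g(0)=c$ and $g(s)\to0$ as $s\to\infty$, and $B(s)/s=g(\beta s)$. Since $\beta>0$, the usual computation for Frullani's integral yields, for every $S>0$,
\begin{equation}\label{eq:frullani}
\begin{split}
\int_0^S\frac{A(s)-B(s)}{s^2}\,ds
&=\lim_{\delta\downarrow0}\left(\int_\delta^{S}-\int_{\beta\delta}^{\beta S}\right)\frac{g(s)}s\,ds\\
&=c\log\beta-\int_S^{\beta S}\frac{A(s)}{s^2}\,ds .
\end{split}
\end{equation}
The last integral tends to $0$ as $S\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:minimax}]
Throughout, $C$ denotes an absolute constant.

\emph{Upper bound.} Put $S=4/\tau^2$ and, for $\gamma\in[1,2]$,
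\[
F(\gamma)=c\log\gamma-\int_S^{\gamma S}\frac{A(s)}{s^2}\,ds-\int_0^S\frac{A(s)-B(s)}{s^2}\,ds .
\]
By \eqref{eq:frullani}, $F(\beta)=0$. In $\mathcal C_\tau$ we have $|A|\le2\beta$ and $c\ge\beta\tau^2$, so $|A(s)|/s\le c/2$ for $s\ge S$. Hence
\[
F'(\gamma)=\frac1\gamma\left(c-\frac{A(\gamma S)}{\gamma S}\right)\ge\frac{\tau^2}4 .
\]
Let $\widehat F$ be the same function computed from the empirical distribution, and let $\widetilde\beta$ minimize $|\widehat F|$ over $[1,2]$. Then $|F(\widetilde\beta)|\le2\sup|\widehat F-F|$, so that
\begin{equation}\label{eq:up}
|\widetilde\beta-\beta|\le8\tau^{-2}\sup_{[1,2]}|\widehat F-F| .
\end{equation}

For any bounded distribution of $(X,Y)$, including the empirical one, $A(0)=B(0)=0$ and $A'(0)=B'(0)=c$. Therefore
\[
\frac{A(s)-B(s)}{s^2}=\int_0^1(1-x)(A''-B'')(xs)\,dx .
\]
The quantities $c$, $A(s)$, $A''(s)$ and $B''(s)$ are fixed polynomials in tilted moments $\theta=\E(Qe^{uT})/\E e^{uT}$, where $u\in\{0,s\}$, $T\in\{X,Y\}$, and $Q$ is a monomial in $(X,Y)$ of degree at most $3$. We have $|T|\le3$ and $|Q|\le27$, so $\theta$ and its empirical version $\widehat\theta$ are bounded by $27$. Moreover,
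\[
\widehat\theta-\theta=\frac{K^{-1}\sum_k(Q_k-\theta)e^{uT_k}}{K^{-1}\sum_ke^{uT_k}} .
\]
The numerator is a centered average of independent terms bounded by $54e^{3u}$, and the denominator is at least $e^{-3u}$. Thus $\E|\widehat\theta-\theta|\le54e^{6u}/\sqrt K$. Only values $u\le2S$ occur in $F$, so
\[
\E\sup_{[1,2]}|\widehat F-F|\le CSe^{12S}/\sqrt K .
\]
With \eqref{eq:up} and $|\widetilde\beta-\beta|\le1$, this proves the upper bound. For nonrandom groups, we define $F$ from the design that is uniform on $P_1,\dots,P_K$. The numerator above is still a centered average of independent terms, and the proof is unchanged.

\emph{Lower bound.} We first realize all the models \eqref{eq:gauss} on one probability space, in such a way that the observations do not depend on $\beta$. Let $\Sigma_\beta$ be the diagonal matrix with entries \eqref{eq:gauss}, and put
\[
T_\beta=\begin{pmatrix}1&1&0&0\\ \beta&0&\beta&1\end{pmatrix},\qquad
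\Omega=T_\beta\Sigma_\beta T_\beta^\top=\begin{pmatrix}5&4\\4&21\end{pmatrix},\qquad
N_\beta=\Sigma_\beta T_\beta^\top\Omega^{-1}.
\]
Let $\omega=(\omega_1,\omega_2)$ be standard Gaussian in $\R^2\times\R^4$, and define the matrix $M_\beta$ by
\[
M_\beta\,\omega=N_\beta\Omega^{1/2}\omega_1+(I-N_\beta T_\beta)\Sigma_\beta^{1/2}\omega_2 .
\]
A direct computation gives $M_\beta M_\beta^\top=\Sigma_\beta$. Since $T_\beta N_\beta=I$, we also have $T_\beta M_\beta\omega=\Omega^{1/2}\omega_1$. The map $\beta\mapsto M_\beta$ is smooth on $[1,2]$, so for some $C_0$ we have $\|M_\beta\|\le C_0$ and $\|M_\beta-M_\gamma\|\le C_0|\beta-\gamma|$.

We now truncate. Let $h(x)=\min\{1,\max(0,2-4|x|)\}$ and
\[
H_\beta(\omega)=\prod_{j=1}^4h\big(\tau(M_\beta\omega)_j\big).
\]
Let $\mathbb Q_\beta$ have density $H_\beta^2/\|H_\beta\|_2^2$ with respect to the Gaussian law of $\omega$. Under $\mathbb Q_\beta$, the four coordinates $(W,U,U',\epsilon)$ of $\tau M_\beta\omega$ are independent and lie in $[-\frac12,\frac12]$, and $U$ and $U'$ have the same distribution. As $\tau\to0$, $\Var(W)/\tau^2$ tends to $4/\beta\ge2$, uniformly in $\beta$. For small $\tau$, the variables $X=W+U$, $X'=W+U'$ and $\epsilon$ thus define a model in $\mathcal C_\tau$ with slope $\beta$, in which $P$ is the law of $X$ given $W$. The observation is $(X,Y)=\tau\Omega^{1/2}\omega_1$. This function of $\omega$ does not depend on $\beta$, so it suffices to prove the bound when $\omega$ itself is observed.

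All the functions $H_\beta$ equal $1$ on the ball $\|\omega\|\le1/(4C_0\tau)$, and $h$ is $4$-Lipschitz. Hence
\[
|H_\beta-H_\gamma|\le16\,C_0\tau\,|\beta-\gamma|\,\|\omega\|\,\mathbf 1\{\|\omega\|>1/(4C_0\tau)\} .
\]
For small $\tau$ we have $\|H_\beta\|_2\ge\frac12$, and the Gaussian tail bound gives, for some $c_1>0$,
\[
\left\|\frac{H_\beta}{\|H_\beta\|_2}-\frac{H_\gamma}{\|H_\gamma\|_2}\right\|_2
\le4\|H_\beta-H_\gamma\|_2\le|\beta-\gamma|\,e^{-c_1/\tau^2}.
\]
We conclude by applying Theorem~\ref{the:lecam} to the slopes $1$ and $1+\delta$, with $\delta=\frac12\min\{1,e^{c_1/\tau^2}/\sqrt K\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Exchanging $Z_1$ and $Z_2$ changes the sign of $\xi_j(\gamma)$. By Lemma~\ref{lem:three}, the $\xi_j(\beta)$ are therefore independent and symmetric, and their joint law is invariant under all changes of signs. Let $p_e$ be the value of $p(\beta)$ computed after the change of signs $e$. Each $p_e$ has the law of $p(\beta)$, and at most $\alpha2^J$ of the $2^J$ numbers $p_e$ are less than or equal to $\alpha$. Averaging over $e$ gives $\P\{p(\beta)\le\alpha\}\le\alpha$, as for any randomization test.

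Put $G_K(\gamma)=J^{-1}\sum_j\xi_j(\gamma)$. The average of $\|\sum_je_j\xi_j(\gamma)\|^2$ over $e$ is $\sum_j\|\xi_j(\gamma)\|^2\le4J$. By Markov's inequality, every $\gamma\in C_\alpha$ satisfies $\|G_K(\gamma)\|\le2/\sqrt{\alpha J}$. Moreover $\E\xi_j(\gamma)=\Delta_\gamma$ and $\E\|G_K(\beta)\|^2\le4/J$. By Theorem~\ref{the:ulln}, Lemma~\ref{lem:md} applies to $G_K$. With probability tending to one, \eqref{eq:sep} then gives
\[
\kappa\|\gamma-\beta\|\le2/\sqrt{\alpha J}+\|G_K(\beta)\|=O_P(K^{-1/2})
\]
for all $\gamma\in C_\alpha\cap\Theta$.
\end{proof}

\end{document}
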